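\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cH{{\cal H}}
\def\R{{\mathbb{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spann}{span}

\title{Subgame Perfect Subgradient Methods Can Be Held to the Minimax Rate with Logarithmically Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far subgame perfect methods can improve on their worst case in Lipschitz convex minimization. The setting is that of deterministic subgradient-span methods with $N$ queries in dimension $d\geq N+1$, where the minimax error is $MR/\sqrt{N+1}$. For every $\eta>0$ and all large $N$, we construct a function of only $O_\eta(\log N)$ variables on which \emph{every} subgame perfect method has error at least $(1-\eta)MR/\sqrt{N+1}$. This includes the Kelley cutting-plane-Like Method of Drori and Teboulle. The bound persists for methods that are subgame perfect only up to a factor $1+c_\eta/(N\log^2N)$. This tolerance is nearly the largest possible: we give a method that is subgame perfect up to a factor $1+1/N$ and has error at most $2\sqrt r\,MR\exp(-cN/r^4)$ on every function of $r$ variables. We also classify all optimal queries in every subgame, which answers a question of Grimmer and Wang.
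\end{abstract}

\section{Introduction}

Consider the problem
$$\min_{x\in\R^d}f(x),$$
where $f$ is convex and $M$-Lipschitz and has a minimizer $x_\star$ with $\|x_0-x_\star\|\leq R$. An oracle returns $f_i=f(x_i)$ and some $g_i\in\partial f(x_i)$ at each query $x_i$. A \emph{method} knows $M,R,N$, queries $x_0,\dots,x_{N-1}$, and outputs $x_N$. Throughout, $d\geq N+1$, and methods are deterministic and satisfy
\begin{equation}\label{eq:span}
x_n\in x_0+\spann\{g_0,\dots,g_{n-1}\}.
\end{equation}
The best guarantee on the error $f(x_N)-f_\star$, where $f_\star=f(x_\star)$, is then $MR/\sqrt{N+1}$~\cite{DT}.

Subgame perfection, introduced in~\cite{SPGM}, asks for more. After every history of responses, the method must attain the best possible guarantee over the instances consistent with that history. Grimmer and Wang~\cite{GW} proved that the Kelley cutting-plane-Like Method (KLM) of Drori and Teboulle~\cite{DT} has this property. In their experiments, KLM converges quickly on an instance with low-dimensional structure. They close by asking whether other subgame perfect subgradient methods exist.

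This suggests a way to strengthen their result. The classical hard instance uses $N+1$ variables. If $f$ depends on only $r$ variables, the center-of-gravity method~\cite{Levin,Newman} converges linearly, with an exponent proportional to $N/r$. One might hope that KLM, or some other subgame perfect method, also benefits when $r\ll N$.

We show that with $r$ of order $\log N$, no subgame perfect method is guaranteed to benefit, even in the leading constant. The obstruction comes from subgame perfection itself, since such problems are easy for other methods. Matching the value of the current subgame leaves almost no freedom in the next query, and this lets a fixed function steer every such method through a binary counter.

\paragraph{Contributions and organization.}
Section~\ref{sec:family} classifies the optimal queries in every subgame. Outside of a degenerate case, and when the best iterate is unique, they form an explicit segment running from KLM's query toward that iterate. Section~\ref{sec:lower} proves our main result, Theorem~\ref{thm:lower}. For large $N$, one function of $O_\eta(\log N)$ variables forces error $(1-\eta)MR/\sqrt{N+1}$ on all methods that are subgame perfect up to a factor $1+c_\eta/(N\log^2N)$. Section~\ref{sec:upper} shows that a factor $1+1/N$ already permits error $MR\exp(-\Omega_\eta(N/\log^4N))$ on that function. These results concern oracle complexity, and the constants are not optimized.

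\paragraph{Earlier work.}
The closest lower bound is Nemirovski's example for Kelley's original method~\cite[Section 3.3.2]{Nesterov}. It forces exponentially many steps in the dimension by choosing unfavorably among the minimizers of the cutting-plane model. It concerns one unstabilized method, whereas ours covers a class of minimax optimal methods and matches their upper bound. The complexity of unrestricted methods is known up to constants in all dimensions~\cite{BGP,OG}. Zoll and Grimmer~\cite{ZG} characterized the minimax optimal \emph{fixed-step} subgradient methods; Section~\ref{sec:family} treats adaptive queries at arbitrary histories.

Exponentially long trajectories go back to Klee and Minty~\cite{KM}, and one is known for Wolfe's minimum-norm-point algorithm~\cite{DHR}. The cuts in our doubling step are lexicographic inequalities with superincreasing costs, a known device in integer programming (see~\cite{CDDR} and its references). Our task is to realize such a counter with subgradients of one convex function while losing only a factor $1-\eta$ over all of its levels.

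\section{The Family of Subgame Perfect Subgradient Methods}\label{sec:family}

In all proofs and definitions, we translate and rescale so that $x_0=0$ and $M=R=1$.

\subsection{The Planning Problem}

For a history $\cH=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$ at iteration $1\leq n\leq N$, define
$$\varphi=\min_{i<n}f_i,\qquad \hat f(z)=\max_{i<n}\{f_i+\ip{g_i}{z-x_i}\}.$$
Call $\cH$ \emph{admissible} if \eqref{eq:span} holds, $\|g_i\|\leq1$ and $\hat f(x_i)=f_i$ for all $i<n$, and $\hat f(z)\leq\varphi$ for some $\|z\|\leq1$. Every observed history is admissible, by taking $z=x_\star$. Conversely, every admissible history is consistent with the instance $\max\{\hat f,\varphi\}$.

Let $y(\Delta)\in\spann\{g_0,\dots,g_{n-1}\}$ be the minimum-norm point of $\{z:\hat f(z)\leq\varphi-\Delta\}$. Let $D(\Delta)=\|y(\Delta)\|^2$, with $D(\Delta)=\infty$ if this set is empty. The function $D$ is closed, convex and nondecreasing. For $k\geq0$, set
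\begin{equation}\label{eq:plan}
\Theta^{(k)}(\cH)=\max\{\Delta\geq0:\ D(\Delta)+k\Delta^2\leq1\},\qquad \Theta(\cH)=\Theta^{(N-n+1)}(\cH).
\end{equation}
The quantity $\Theta(\cH)$ is the value of KLM's planning problem~\cite{DT,GW}, and KLM queries $y(\Theta(\cH))$. We use four elementary facts.
\begin{itemize}
\item[(F1)] $\Theta^{(k)}$ does not increase when $k$ grows or the history is extended. Moreover, $\Theta^{(0)}=\varphi-\min_{\|z\|\leq1}\hat f(z)\geq\varphi-f_\star$.
\item[(F2)] For $k\geq2$, $\Theta^{(k-1)}\leq\sqrt{k/(k-1)}\,\Theta^{(k)}$. This follows by rescaling a feasible $\Delta$.
\item[(F3)] If $\Theta^{(0)}>0$, then $\Theta^{(k)}>0$ for all $k$. This follows by slightly shrinking a point of the unit ball where $\hat f<\varphi$.
\item[(F4)] If $\Theta^{(k)}\leq\Delta<\Theta^{(0)}$, then $D(\Delta)+k\Delta^2\geq1$, with equality at $\Delta=\Theta^{(k)}$. Indeed, $D$ is finite, hence continuous, below $\Theta^{(0)}$.
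\end{itemize}

The following is the dynamic lower bound of Grimmer and Wang. We recall its proof to confirm that it applies to every admissible history.

\begin{lemma}[{\cite[Section 2.2]{GW}}]\label{lem:GW}
For every admissible $\cH$, there are an instance and an oracle consistent with $\cH$ on which every method continuing $\cH$ has error at least $\Theta(\cH)$.
\end{lemma}
\begin{proof}
Write $\Theta=\Theta(\cH)$ and choose orthonormal $e_n,\dots,e_N$ perpendicular to $g_0,\dots,g_{n-1}$. The function
$$f(z)=\max\Big\{\hat f(z),\ \varphi+\max_{n\leq j\leq N}\ip{e_j}{z},\ \varphi-\Theta\Big\}$$
is consistent with $\cH$. It attains its minimum $\varphi-\Theta$ at $y(\Theta)-\Theta\sum_je_j$, which has norm at most one. By induction, the oracle can answer $x_j$ with one of $g_0,\dots,g_{n-1},e_n,\dots,e_j$. Hence $x_N\perp e_N$ and $f(x_N)\geq\varphi$.
\end{proof}

A method is \emph{$(1+\delta)$-subgame perfect} if each of its runs, with histories $\cH_1,\dots,\cH_N$, satisfies
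\begin{equation}\label{eq:def}
f(x_N)-f_\star\leq(1+\delta)\,\Theta(\cH_n)\qquad\text{for all }n=1,\dots,N.
\end{equation}
Since $D(\Delta)\geq\Delta^2$ for $\Delta\geq0$, we have $\Theta(\cH_1)\leq1/\sqrt{N+1}$, so the requirement at $n=0$ is implied. The case $\delta=0$ is the notion of~\cite{GW}. We impose \eqref{eq:def} only on histories that the method itself generates, which makes our lower bound stronger.

\subsection{Classification of the Optimal Queries}

At an iteration $n<N$, call a query satisfying \eqref{eq:span} \emph{optimal} if $\Theta(\cH^+)\leq\Theta(\cH)$ for every admissible history $\cH^+$ that can result from it. By Lemma~\ref{lem:GW}, a method is subgame perfect exactly when all its queries are optimal and its output guarantees error $\Theta(\cH_N)$.

\begin{theorem}\label{thm:family}
Let $\cH$ be admissible at iteration $n$. Set $\Theta=\Theta(\cH)$, $y=y(\Theta)$ and $I=\{i<n:f_i=\varphi\}$.
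\begin{enumerate}
\item[(a)] If $\Theta=\Theta^{(0)}(\cH)$, then every query is optimal, and each $x_i$ with $i\in I$ has error at most $\Theta$.
\item[(b)] Otherwise, let $2\Lambda$ be the right derivative of $D$ at $\Theta$. If $n<N$, the optimal queries are exactly the points
\begin{equation}\label{eq:segment}
x=\frac{\Theta y+\sum_{i\in I}\mu_ix_i}{\Theta+\sum_{i\in I}\mu_i},\qquad \mu_i\geq0,\quad\sum_{i\in I}\mu_i\leq\Lambda.
\end{equation}
If $n=N$, each such point with $\sum_i\mu_i=\Lambda$ has error at most $\Theta$.
\end{enumerate}
\end{theorem}

KLM queries with $\mu=0$, and the output rule in (b) is essentially that of~\cite{DT}. The other choices give infinitely many subgame perfect methods. For example, if $N\geq2$ and $\|g_0\|=1$, the optimal choices of $x_1$ are $-hg_0/\sqrt{N+1}$ with $h\in[1/2,1]$.

\begin{proof}
Part (a) follows from (F1). For (b), let $k=N-n+1$. By (F3) and (F4), $\Theta>0$ and $\|y\|^2+k\Theta^2=1$. For every $z$, convexity of $D$ gives
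$$\|z\|^2\geq D(\varphi-\hat f(z))\geq\|y\|^2+2\Lambda(\varphi-\Theta-\hat f(z)).$$
Thus $y$ minimizes $\|z\|^2+2\Lambda\hat f(z)$, and strong convexity yields
\begin{equation}\label{eq:key}
\|z\|^2\geq\|y\|^2+\|z-y\|^2+2\Lambda(\varphi-\Theta-\hat f(z)).
\end{equation}

\emph{Sufficiency.} Let $x$ satisfy \eqref{eq:segment}, and let $\ell$ be an affine minorant of $f$ that is exact at $x$. For a query, $\ell$ is the returned cut and we set $\varphi'=\min\{\varphi,\ell(x)\}$. For the output, set $\varphi'=\ell(x)$. In both cases,
$$\Theta(\ell(y)-\ell(x))=\sum_i\mu_i(\ell(x)-\ell(x_i))\geq\Big(\sum_i\mu_i\Big)(\ell(x)-\varphi)\geq\Lambda(\varphi'-\varphi).$$
Suppose $\hat f(z)$ and $\ell(z)$ are both at most $\varphi'-\Delta$. Then
$$\|z-y\|^2\geq2\Theta(\ell(y)-\ell(z))-\Theta^2\geq2\Theta\Delta+2\Lambda(\varphi'-\varphi)-\Theta^2.$$
By \eqref{eq:key}, $\|z\|^2\geq\|y\|^2+\Theta^2+2(\Theta+\Lambda)(\Delta-\Theta)$. So $\Delta>\Theta$ implies $\|z\|^2+(k-1)\Delta^2>1$. For a query, this says $\Theta(\cH^+)\leq\Theta$. For the output, take $z=x_\star$ and $\Delta=f(x)-f_\star$.

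\emph{Necessity.} Let $x$ be optimal. If $\hat f(x)\geq\varphi$, the oracle can return an old cut active at $x$. This leaves $D$ unchanged and lowers $k$, so $\Theta$ increases. Hence $\hat f(x)<\varphi$.

Let $V=\spann\{g_0,\dots,g_{n-1}\}$ and let $e\perp V$ be a unit vector. Take any $p\in V$ and $\nu\geq0$ such that $\ip p{x_i-x}\leq\nu$ for all $i\in I$. Consider the response with value $\varphi-\epsilon\nu$ and subgradient $\epsilon p+\sqrt{1-\epsilon^2\|p\|^2}\,e$. For small $\epsilon>0$, the extended model interpolates all of the data. Put $\Delta=\Theta+\epsilon^2$ and $y_\epsilon=y(\Delta+\epsilon\nu)$. Then $\|y_\epsilon-y\|^2\leq D(\Delta+\epsilon\nu)-D(\Theta)\to0$. The extended model is at most $\varphi-\epsilon\nu-\Delta$ at
$$z=y_\epsilon-\frac{\Delta+\epsilon\ip p{y_\epsilon-x}}{\sqrt{1-\epsilon^2\|p\|^2}}\,e,$$
and
$$\|z\|^2+(k-1)\Delta^2=1+2\epsilon\big(\Lambda\nu+\Theta\ip p{y-x}\big)+o(\epsilon).$$
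If the bracket were negative, the response would be admissible and would raise $\Theta$. So the bracket is nonnegative for all such $(p,\nu)$. Farkas' lemma gives $\mu\geq0$ with $\sum_i\mu_i\leq\Lambda$ and $\Theta(y-x)+\sum_i\mu_i(x_i-x)=0$, which is \eqref{eq:segment}.
\end{proof}

\section{A Hard Instance with Logarithmically Many Variables}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For all $N\geq C$ and $d\geq N+1$, there are an instance $(f,x_0)$ and a subgradient $g_0\in\partial f(x_0)$, where $f$ is polyhedral and depends on at most $C\log N$ coordinates, such that every $(1+\delta)$-subgame perfect method with $\delta\leq1/(CN\log^2N)$ satisfies
$$f(x_n)-f_\star\geq(1-\eta)\frac{MR}{\sqrt{N+1}}\qquad\text{for all }n=0,\dots,N$$
when the oracle's first response is $g_0$.
\end{theorem}

Our function will be a maximum of linear forms and a constant, and $x_0$ will remain the best iterate. Theorem~\ref{thm:family} then confines a subgame perfect query to the ray through $y(\Theta)$. So we need a long sequence of projections, each cut off by the linear form that is largest there.

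Fix an integer $m\geq\max\{40,11/\eta\}$. In this section, constants in $O(\cdot)$ may depend on $m$.

\begin{proposition}\label{prop:chain}
For all large $N$, there are $r=O(\log N)$, $2\leq Q=O(\log N)$, $J\geq N$, and vectors $g_0,\dots,g_J$ and $w_1,\dots,w_J,w_\star$ in $\R^r$ with $\|g_j\|\leq1$ such that, for $1\leq n\leq J$:
\begin{itemize}
\item[(P1)] $w_n$ is the minimum-norm point of $\{w:\ip{g_j}w\leq-1\text{ for all }j<n\}$;
\item[(P2)] $\ip{g_n}{w_n}\geq1/Q$, and $\ip{g_n-g_j}{w_n}\geq1/Q$ for all $j\neq n$;
\item[(P3)] $\ip{g_j+Qg_n}{w_n}\geq0$ for all $j>n$;
\item[(P4)] $\ip{g_j}{w_\star}\leq-1$ for all $j$, and $\|w_\star\|^2\leq\exp(22/m)N$.
\end{itemize}
\end{proposition}

Each cut raises $\|w_n\|^2$ by at least one, so (P4) allows almost no waste. We prove the proposition in Sections~\ref{sec:runs}--\ref{sec:properties} and deduce the theorem in Section~\ref{sec:proof}.

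\subsection{Covering Runs}\label{sec:runs}

We first work with a linear cost over the nonnegative orthant. A \emph{run} of length $T$ consists of the following:
\begin{itemize}
\item a price vector $c\geq0$;
\item cuts $a_0,\dots,a_{T-1}\geq0$, with integer heights $h_0,\dots,h_{T-1}\geq0$;
\item points $u_0=0,u_1,\dots,u_T$.
\end{itemize}
They must satisfy two conditions.
\begin{itemize}
\item[(R1)] For every $\kappa\geq1$ and $n\leq T$, the point $u_n$ minimizes $\frac12\|u\|^2+\kappa\ip cu$ over $\{u\geq0:\ip{a_j}u\geq1\text{ for all }j<n\}$.
\item[(R2)] For $n<T$, we have $\ip{a_n}{u_n}=0$, and every $j\neq n$ has $\ip{a_j}{u_n}\geq1$ or $h_j<h_n$.
\end{itemize}
A run has \emph{weight} $W$ if $\|u_n\|^2+\ip c{u_n}\leq W$ for all $n$. We call the coordinates with positive price \emph{bits}.

One extra bit doubles the length of a run and roughly doubles its weight.

\begin{lemma}\label{lem:double}
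Given a run of length $T$ and weight $W>0$ and any $\alpha>0$, append a coordinate with price $W/\alpha$. Then the following is a run of length $2T+1$ and weight $2W+\alpha^2$:
\begin{align*}
\text{cuts:}&\quad(a_0,\tfrac1\alpha),\dots,(a_{T-1},\tfrac1\alpha),\ (0,\tfrac1\alpha),\ (a_0,0),\dots,(a_{T-1},0),\\
\text{heights:}&\quad h_0+1,\dots,h_{T-1}+1,\ 0,\ h_0,\dots,h_{T-1},\\
\text{points:}&\quad(u_0,0),\dots,(u_T,0),\ (u_0,\alpha),\dots,(u_T,\alpha).
\end{align*}
\end{lemma}
\begin{proof}
Let $n\leq T$, and let $(u,\alpha s)\geq0$ satisfy the first $n$ new cuts. Then $u+su_n$ satisfies the first $n$ old cuts. By (R1),
$$\ip{u_n+\kappa c}{u-u_n}\geq-s\ip{u_n+\kappa c}{u_n}\geq-s\kappa W.$$
This is the first-order optimality condition for $(u_n,0)$. Once the middle cut is imposed, the first $T$ cuts are redundant and the problem separates. This proves (R1).

For (R2), each point is orthogonal to its own cut. At $(u_n,0)$ with $n<T$, the middle cut and the second copy of $a_n$ have smaller height, and the old (R2) handles the other cuts. At $(u_T,0)$, all cuts except the middle one hold. At $(u_n,\alpha)$, the first $T+1$ cuts hold, and the old (R2) handles the rest. The weight bound is immediate.
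\end{proof}

The sharp constant requires a starting run with weight close to $T/2$. The obvious run, $T$ coordinate cuts with zero prices, has weight $T$. We halve this by letting old coordinates decay gradually as bits turn on, so that most of the objective is stored in its linear part.

\begin{lemma}\label{lem:base}
There is a run of length $T_0=m^7+m^2$ and weight $W_0=\frac12m^7(1+5/m)$ in dimension $T_0$.
\end{lemma}
\begin{proof}
Set $b=m^5$, $\alpha=m^2$ and $\gamma=b(m+1)/(2m)$. For $1\leq i\leq m^2$, take coordinates $v_{i1},\dots,v_{ib}$ with price zero and a bit $z_i$ with price $\gamma/\alpha$. The cuts come in blocks $i=1,\dots,m^2$, where block $i$ is
$$v_{ij}+\frac1{m\alpha}\sum_{i'\geq i}z_{i'}\geq1\quad(j=1,\dots,b),\qquad\text{followed by}\qquad\frac{z_i}{\alpha}\geq1.$$
Give the cuts heights $T_0-1,\dots,0$ in order.

Suppose exactly $p$ blocks are complete. Define the current point by $z_i=\alpha$ for $i\leq p$ and $z_i=0$ for $i>p$. Set $v_{ij}=\max\{0,1-(p-i+1)/m\}$ if its cut has been imposed, and $v_{ij}=0$ otherwise. This point satisfies the imposed cuts and is orthogonal to the next one, so (R2) holds.

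For (R1), put multiplier $v_{ij}$ on the cut containing $v_{ij}$. It is positive only when that cut is tight. These multipliers sum to at most $b(m+1)/2$, so their contribution to each coordinate $z_i$ is at most $\gamma/\alpha$. The objective's derivative in $z_i$ is at least $\gamma/\alpha$. The difference is a nonnegative multiplier for the tight constraint $z_i\geq0$ or $z_i\geq\alpha$. So the KKT conditions hold.

Finally, $\|u_n\|^2+\ip c{u_n}\leq bm+m^2(\alpha^2+\gamma)=W_0$.
\end{proof}

Now apply Lemma~\ref{lem:double} $L\geq1$ times, using $\alpha_l=m(5/4)^l$ at the $l$th application. The lengths and weights obey $T_l=2T_{l-1}+1$ and $W_l=2W_{l-1}+\alpha_l^2$. For the resulting run, write $T=T_L$ and $\Gamma=\ip c{u_T}$. It has the following properties.
\begin{itemize}
\item[(i)] $2W_L\leq(1+6/m)T$. Indeed, $T\geq2^Lm^7$ and $W_L=2^L(W_0+\sum_l\alpha_l^22^{-l})\leq2^L(W_0+4m^2)$.
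\item[(ii)] The dimension is $T_0+L$, all heights are below $T_0+L$, and $\ip{a_j}{u_n}\leq1+m+L$ for all $j,n$.
\item[(iii)] The entries of $a_j$ on the bits sum to at most $1/m+\sum_l1/\alpha_l\leq5/m$. Off the bits, $a_j$ has norm at most one.
\item[(iv)] Every bit has price between $m^3/2$ and $\Gamma/\alpha_L$. Indeed, the prices $W_{l-1}/\alpha_l$ increase with $l$ and exceed $\gamma/\alpha$, and the last bit of $u_T$ equals $\alpha_L$.
\end{itemize}

\subsection{Construction of the Cuts and Projections}\label{sec:construction}

It remains to produce the linear cost and the orthant from a minimum-norm problem. Shifting the origin by $c$ would be too expensive for (P4). We instead charge the cost to one extra coordinate $t$, shared by many copies of the run.

Let $L$ be the largest integer with $m^2T_L\leq N$, so $L=\log_2N-O(1)$. Let $K=\lceil N/T\rceil$. Then
$$m^2\leq K\leq3m^2,\qquad N\leq KT\leq(1+m^{-2})N.$$
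Define $\rho_1=\sqrt{m\Gamma}$ and $\rho_{s+1}=\rho_s+\Gamma/\rho_s$. Since $\rho_{s+1}^2\leq\rho_s^2+(2+1/m)\Gamma$ and $K\geq m^2$,
\begin{equation}\label{eq:rho}
\rho_{K+1}^2\leq2K\Gamma(1+1/m)\leq8m\rho_1^2.
\end{equation}

Take $K$ copies of the run on disjoint coordinates. Write the joint variable as $U$ and give it prices $\bar c=(c/\rho_1,\dots,c/\rho_K)$. Let $P=O(\log N)$ be the total number of bits, and label them so that $\bar c_1\geq\dots\geq\bar c_P>0$. By (iv), $P\bar c_1/\rho_1\leq P/(m\alpha_L)$, which tends to zero as $N\to\infty$. Also $\rho_1\to\infty$. So for large $N$,
\begin{equation}\label{eq:large}
P\bar c_1\leq\frac{\rho_1}{2m},\qquad\rho_1\geq2m.
\end{equation}

We define affine functions $V_0,\dots,V_J$ of $U$, with $J=P+KT$. Start with $V_0=0$. The next $P$ are the \emph{sign cuts}
$$V_i(U)=-\sigma_iU_i,\qquad\sigma_i=1-\frac{i}{2P},\qquad i=1,\dots,P.$$
The remaining $KT$ are the \emph{main cuts}. List the cuts of copy $1$, then those of copy $2$, and so on, and denote them by $A_{P+1},\dots,A_J$. Raise each height in copy $s$ by $(K-s)(T_0+L)$. The new heights $H_j$ lie below $\bar H=K(T_0+L)$. Set
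$$V_j(U)=\kappa_j\big(1-\ip{A_j}U\big),\qquad\kappa_j=1+\frac{1+H_j/\bar H}{2m}\in\Big[1+\frac1{2m},\,1+\frac1m\Big].$$

For $w=(t,U)$, let $\pi(w)=(t-\ip{\bar c}U)/\rho_1$. Define the vectors $g_j$ by
\begin{equation}\label{eq:homog}
\ip{g_j}w=V_j(U)-V_j(0)+(V_j(0)-1)\,\pi(w).
\end{equation}
The right side is linear in $w$, and it equals $V_j(U)-1$ when $\pi(w)=1$.

All of our points have $\pi=1$. That is, $w_n=(t_n,U^n)$ with $t_n=\rho_1+\ip{\bar c}{U^n}$.
\begin{itemize}
\item For $1\leq n\leq P$, let $t_n=\rho_1/(1+\sum_{i=n}^P\bar c_i^2)$. Set $U^n_i=-t_n\bar c_i$ for $n\leq i\leq P$, and set all other coordinates to zero.
\item If $A_n$ is the cut $a_q$ of copy $s$, let $U^n=(u_T,\dots,u_T,u_q,0,\dots,0)$, with $u_q$ in position $s$. Then $t_n=\rho_s+\ip c{u_q}/\rho_s\geq\rho_s$.
\item Let $w_\star=(\rho_{K+1},u_T,\dots,u_T)$.
\end{itemize}
The dimension is $r=1+K(T_0+L)=O(\log N)$.

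\subsection{Properties of the Construction}\label{sec:properties}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
We verify the properties for the vectors above and normalize at the end.

\emph{Property (P1).} Let $\mathcal U_n$ be the set of $U$ with $V_j(U)\leq0$ for all $j<n$. If $n>P$, we also require $U\geq0$. We first claim that $U^n$ minimizes the convex function
$$\Phi(U)=\tfrac12\max\{0,\rho_1+\ip{\bar c}U\}^2+\tfrac12\|U\|^2$$
over $\mathcal U_n$. Its gradient at $U^n$ is $U^n+t_n\bar c$.

For $n\leq P$, this gradient is nonnegative on the constrained bits $i<n$, where $U^n_i=0$, and it vanishes elsewhere. For $n>P$, the set $\mathcal U_n$ is a product over the copies. Suppose $A_n$ belongs to copy $s$. In each copy $s'\leq s$, the optimality condition is (R1) with $\kappa=t_n/\rho_{s'}\geq1$. In each later copy, the point is zero and the gradient is nonnegative. This proves the claim.

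The point $w_n$ is feasible in (P1). Let $w=(t,U)$ be any feasible point and write $\pi=\pi(w)$. By \eqref{eq:homog}, the constraint $j=0$ says $\pi\geq1$. Each imposed sign cut gives $U_i\geq-2(\pi-1)$, and each imposed main cut gives $\ip{A_j}U\geq1$. Form $U'$ by taking positive parts of the coordinates that are sign-constrained in $\mathcal U_n$. Then $U'\in\mathcal U_n$ and $\|U'\|\leq\|U\|$. By \eqref{eq:large},
$$\rho_1+\ip{\bar c}{U'}\leq\rho_1+\ip{\bar c}U+2(\pi-1)P\bar c_1\leq\pi\rho_1+\ip{\bar c}U=t.$$
Hence $\|w\|^2\geq2\Phi(U')\geq2\Phi(U^n)=\|w_n\|^2$.

\emph{Properties (P2) and (P3).} Take $Q=2m\bar H+P+4m(1+m+L)=O(\log N)$. Recall that $\ip{g_j}{w_n}=V_j(U^n)-1$.

First let $n\leq P$, and put $\omega=t_n\bar c_n=\|U^n\|_\infty$. By (iv), \eqref{eq:rho} and \eqref{eq:large},
$$\omega\geq\frac{\rho_1\bar c_n}{1+P\bar c_n^2}\geq\frac12\min\Big\{\rho_1\bar c_n,\ \frac{\rho_1}{P\bar c_n}\Big\}\geq\frac12\min\Big\{\frac{m^3}{2\sqrt{8m}},\ 2m\Big\}\geq8.$$
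At $U^n$, we have $V_n=\sigma_n\omega\geq\omega/2\geq4$. The other functions take the following values.
\begin{itemize}
\item Earlier functions vanish.
\item Later sign cuts lie in $[0,V_n-4/P]$.
\item By (iii), main cuts lie in $[0,(1+1/m)(1+5\omega/m)]\subseteq[0,V_n-1]$.
\end{itemize}
Both properties follow.

Next let $n>P$. At $U^n$, we have $V_n-1=\kappa_n-1\geq1/(2m)$, while $V_0$ and the sign cuts are nonpositive. By (R2) and the shifted heights, every other main cut has $\ip{A_j}{U^n}\geq1$ or $H_j<H_n$. In the first case, $V_j\leq0$. In the second, $V_j\leq\kappa_j\leq\kappa_n-1/(2m\bar H)$. This gives (P2). By (ii), every main cut has $V_j-1\geq-2(1+m+L)\geq-Q/(2m)$, which gives (P3).

\emph{Property (P4) and normalization.} All $V_j$ are nonpositive at the $U$-component of $w_\star$, so $\ip{g_j}{w_\star}\leq-1$. By \eqref{eq:rho} and (i),
$$\|w_\star\|^2\leq2K(1+\tfrac1m)(\Gamma+\|u_T\|^2)\leq2KW_L(1+\tfrac1m)\leq(1+\tfrac1m)(1+\tfrac6m)(1+\tfrac1{m^2})N.$$
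By \eqref{eq:large}, $\|\nabla\pi\|\leq(1+P\bar c_1)/\rho_1\leq1/m$. Thus $\|g_j\|\leq1+1/m$ for $j\leq P$. For $j>P$, (iii) gives
$$\|g_j\|\leq(1+1/m)(1+5/m)+1/m^2\leq1+7/m.$$
Divide every $g_j$ by $1+7/m$ and multiply every $w_n$ and $w_\star$ by the same factor. The inner products $\ip{g_j}{w_n}$ and $\ip{g_j}{w_\star}$ are unchanged, and now $\|w_\star\|^2\leq\exp(22/m)N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

Take $N$ large enough that $r+1\leq N+1$. Embed $\R^r$ in $\R^d$ as a coordinate subspace and let $e$ be another coordinate vector. Define
$$f(x)=\max\Big\{-\theta,\ \ip ex,\ \max_{0\leq j\leq J}\ip{g_j}x\Big\},\qquad\theta=(\|w_\star\|^2+1)^{-1/2}.$$
This function is convex and $1$-Lipschitz, and $g_0\in\partial f(0)$. By (P4), it attains its minimum $-\theta$ at the unit vector $\theta(w_\star-e)$. Moreover,
$$\theta\geq\frac{\exp(-11/m)}{\sqrt{N+1}}\geq\frac{1-\eta}{\sqrt{N+1}}.$$

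For $1\leq n<N$, define
$$\Psi_n=\{-g_n\}\ \cup\ \{g_j-g_n:j\neq n\}\ \cup\ \Big\{-g_n-\frac{g_j}{2Q}:j>n\Big\}.$$
By (P2) and (P3), every $\psi\in\Psi_n$ has $\|\psi\|\leq2$ and $\ip\psi{w_n}\leq-1/(2Q)$. Consider a $(1+\delta)$-subgame perfect method with $\delta\leq1/(96Q^2N)$. We show by induction that
\begin{equation}\label{eq:cone}
\ip\psi{x_n}<0\qquad\text{for all }\psi\in\Psi_n\text{ and }1\leq n<N.
\end{equation}
Given the earlier responses, \eqref{eq:span} yields $x_n\perp e$. So \eqref{eq:cone} implies that $f_n=\ip{g_n}{x_n}>0$ and that $g_n$ is the only subgradient at $x_n$.

Assume \eqref{eq:cone} holds before iteration $n$. Then $\varphi=0$ and $\hat f(z)=\max_{i<n}\ip{g_i}z$. By (P1), $D(\Delta)=\Delta^2\|w_n\|^2$ for $\Delta\geq0$. Hence
$$S:=\Theta(\cH_n)^{-2}=\|w_n\|^2+N-n+1\leq\|w_\star\|^2+N\leq3N.$$
Suppose $\ip\psi{x_n}\geq0$ for some $\psi\in\Psi_n$. We exhibit an alternative response at $x_n$ giving an admissible history $\cH^+$ with
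\begin{equation}\label{eq:punish}
\Theta(\cH^+)^{-2}\leq S-\frac1{16Q^2}.
\end{equation}

If $\hat f(x_n)\geq0$, return an old cut that is active at $x_n$. Then $\Theta(\cH^+)^{-2}=S-1$.

Otherwise, set $\epsilon=1/(8Q)$ and return the subgradient $g=\epsilon\psi+\sqrt{1-4\epsilon^2}\,e$ with value $\ip g{x_n}\geq0$. Note that $\|g\|\leq1$. For $1\leq i<n$, the induction hypothesis gives $\ip{g_j}{x_i}\leq f_i$ for all $j$, and $\ip{g_j}{x_i}\geq-2Qf_i$ for $j>i$. Therefore
$$\ip g{x_i}=\epsilon\ip\psi{x_i}\leq\epsilon(2Q+1)f_i\leq f_i,$$
and $\cH^+$ is admissible with $\varphi=0$. Since $\epsilon/(2Q)=4\epsilon^2$, the point $w=w_n-\sqrt{1-4\epsilon^2}\,e$ satisfies
$$\ip gw\leq-4\epsilon^2-(1-4\epsilon^2)=-1.$$
It also satisfies $\ip{g_i}w\leq-1$ for $i<n$. Thus $\Theta(\cH^+)^{-2}\leq\|w\|^2+N-n=S-4\epsilon^2$, which is \eqref{eq:punish}.

It follows from \eqref{eq:punish} that
$$\Theta(\cH^+)>\Big(1+\frac1{32Q^2S}\Big)\Theta(\cH_n)\geq(1+\delta)\,\Theta(\cH_n).$$
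By Lemma~\ref{lem:GW}, the method has a run passing through $\cH_n$ and $\cH^+$ with error at least $\Theta(\cH^+)$. This contradicts \eqref{eq:def} and proves \eqref{eq:cone}.

On $f$, the method therefore receives only $g_0,\dots,g_{N-1}$. All of $x_0,\dots,x_N$ are orthogonal to $e$, so $f(x_n)\geq0=f_\star+\theta$ for every $n$. Since $r$ and $Q$ are $O(\log N)$, the theorem follows.\qed

\begin{remark}
KLM's iterates do not depend on the ambient dimension. So its guarantee $MR/\sqrt{N+1}$ is tight up to the factor $1-\eta$ already in dimension $O_\eta(\log N)$.
\end{remark}

\section{A Nearly Subgame Perfect Method with a Linear Rate}\label{sec:upper}

We now show that the tolerance in Theorem~\ref{thm:lower} is optimal up to a factor $O_\eta(\log^2N)$. During the first half of a run, a factor $1+1/N$ pays for one spare query. In low dimension, a spent query is always earned back after a bounded number of steps. We spend these queries on the center-of-gravity method.

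Let $\mathcal C_n$ be the cube in $\spann\{g_0,\dots,g_{n-1}\}$ whose coordinates lie in $[-1,1]$, using the Gram--Schmidt basis of the subgradients in order of appearance. The level steps below are projections of the kind used in level methods~\cite{LNN}.

\begin{algorithm}[H]
\caption{KLM with One Spare Query}\label{alg:spare}
Given $N\geq2$, set $B=\infty$ and query $x_0=0$. For $n=1,\dots,N$, with $k=N-n+1$:
\begin{itemize}
\item \textbf{Free step.} If $n\leq N/2$ and $\Theta^{(k-1)}(\cH_n)\leq B$, set $B=\Theta^{(k-1)}(\cH_n)$. Let $x_n$ be the centroid of $\{z\in\mathcal C_n:\ip{g_i}{z-x_i}\leq0\text{ for all earlier free steps }i\}$.
\item \textbf{Level step.} If $n\leq N/2$ and $\Theta^{(k-1)}(\cH_n)>B$, set $x_n=y(B)$.
\item \textbf{KLM step.} If $N/2<n<N$, set $x_n=y(\Theta(\cH_n))$.
\item \textbf{Output.} If $n=N$, choose $x_N$ as in Theorem~\ref{thm:family}.
\end{itemize}
\end{algorithm}

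\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:spare} is $(1+1/N)$-subgame perfect. If the subgradients it receives lie in a subspace of dimension $r\geq1$, which it need not know, then
$$f(x_N)-f_\star\leq2\sqrt r\,MR\exp\Big(-\frac{N}{11000\,r^4}\Big).$$
\end{theorem}

The next lemma measures how quickly the spare query is recovered. Its proof is in the appendix.

\begin{lemma}\label{lem:surplus}
Let $q=2r$. Suppose $y_0,\dots,y_q$ and $g_0,\dots,g_{q-1}$ lie in $\R^r$ and satisfy $\|g_i\|\leq1$, $\ip{g_i}{y_i-y_j}\geq1$ and $\ip{y_i}{y_j-y_i}\geq0$ for all $i<j$. Then
$$\|y_q\|^2-\|y_0\|^2\geq q+\frac1{804r^2}.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\Theta(\cH_{n+1})\leq B$ after each iteration $n\leq N/2$. After a free step, and in particular after iteration $1$, this is (F1). At a level step, induction gives $\Theta^{(k)}\leq B<\Theta^{(0)}$. By (F3) and (F4), $B>0$ and
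\begin{equation}\label{eq:inv}
\|x_n\|^2+kB^2\geq1.
\end{equation}
Every point $z$ in a later level set with the same gap $B$ satisfies
\begin{equation}\label{eq:nested}
\ip{g_n}{x_n-z}\geq B,\qquad\ip{x_n}{z-x_n}\geq0.
\end{equation}
The first inequality comes from the new cut. The second holds because these level sets are nested and $x_n$ is a projection. Hence $\|z\|^2\geq\|x_n\|^2+B^2$. Together with \eqref{eq:inv}, this gives $\Theta^{(k-1)}(\cH_{n+1})\leq B$.

By Theorem~\ref{thm:family}, the error is at most $\Theta(\cH_n)$ for every $n>N/2$. It is therefore at most the final value of $B$. For $n\leq N/2$, that value is at most $\Theta^{(k-1)}(\cH_n)$, where $k-1\geq N/2$. By (F2), it is at most $\sqrt{1+2/N}\,\Theta(\cH_n)\leq(1+1/N)\Theta(\cH_n)$. This proves the first claim.

Next, let $b=1608r^3$ and suppose iterations $n,\dots,n+b$ are all level steps. The test at iteration $n+b$ gives $\|x_{n+b}\|^2+(k-b-1)B^2<1$. With \eqref{eq:inv}, this yields
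$$\|x_{n+b}\|^2-\|x_n\|^2<(b+1)B^2.$$
By \eqref{eq:nested}, Lemma~\ref{lem:surplus} applies to the points $x_i/B$ on each of $804r^2$ consecutive blocks of $2r$ steps. Summing gives the opposite inequality. So there are at most $b$ consecutive level steps, and the number of free steps is
$$F\geq\frac{\lfloor N/2\rfloor}{b+1}\geq\frac{N}{4827r^3}.$$

It remains to apply the usual volume argument. If some $g_i=0$, then $\Theta^{(0)}(\cH_N)=0$ and the error is zero, so assume otherwise. Each free query is also the centroid of the part of $\mathcal C_N$ that satisfies the earlier free cuts, because that part is the product of the set used in the algorithm and a centered cube.

Gr\"unbaum's theorem~\cite{Grunbaum} states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. So at most a fraction $(1-1/\mathrm e)^F$ of $\mathcal C_N$ satisfies all free cuts. Take $z\in\mathcal C_N$ and $(1-1/\mathrm e)^{F/r}<\lambda\leq1$. The cube $(1-\lambda)z+\lambda\mathcal C_N$ has larger volume than that, so it contains a point $z'$ violating some free cut. Then $\hat f(z')>\varphi$, and so $\hat f(z)>\varphi-2\lambda\sqrt r$. The minimum of $\hat f$ over the unit ball is attained in $\mathcal C_N$. Therefore
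$$f(x_N)-f_\star\leq\Theta^{(0)}(\cH_N)\leq2\sqrt r\,(1-1/\mathrm e)^{F/r}\leq2\sqrt r\exp\Big(-\frac N{11000\,r^4}\Big).\qedhere$$
\end{proof}

\section{Conclusion}

KLM belongs to an infinite family of subgame perfect subgradient methods, whose queries Theorem~\ref{thm:family} describes. For large $N$, a single function of $O_\eta(\log N)$ variables holds the whole family to within a factor $1-\eta$ of the minimax error. Relaxing subgame perfection by a factor $1+c_\eta/(N\log^2N)$ does not help, while a factor $1+1/N$ gives linear convergence on all low-dimensional functions.

We have not shown that logarithmically many variables are necessary for the lower bound, and a gap of order $\log^2N$ remains between the two tolerances. Our results also do not cover the proximal oracle. It would be interesting to know whether the subgame perfect proximal point algorithm of~\cite{GW} has a hard instance of similarly low dimension.

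\appendix
\section{Deferred Proof of Lemma~\ref{lem:surplus}}

We show that a small surplus would make the $2r$ increments nearly orthonormal. Put
$$v_i=y_{i+1}-y_i,\qquad\sigma_i=\|y_{i+1}\|^2-\|y_i\|^2-1,\qquad\sigma=\sum_{i<q}\sigma_i.$$
The hypotheses give $1\leq\|v_i\|^2\leq1+\sigma_i$ and $\|v_i+g_i\|^2\leq\|v_i\|^2-1\leq\sigma_i$. We may assume $\sigma\leq1$. For $i<j\leq q$, we then have
$$\|y_j-y_i\|^2\leq\|y_j\|^2-\|y_i\|^2\leq j-i+\sigma\leq2q.$$

Define $p_{ij}=\ip{v_i}{y_j-y_{i+1}}$ for $i<j\leq q$. On one hand,
$$p_{ij}=\ip{v_i+g_i}{y_j-y_i}+\ip{g_i}{y_i-y_j}-\|v_i\|^2\geq-\sqrt{2q\sigma_i}-\sigma_i.$$
On the other hand, for each fixed $j$,
$$2\sum_{i<j}p_{ij}=\|y_j-y_0\|^2-\sum_{i<j}\|v_i\|^2\leq\sigma.$$
Combining these with the Cauchy--Schwarz inequality gives
$$\sum_{i<j}|p_{ij}|\leq\frac\sigma2+2\big(\sqrt2\,q\sqrt\sigma+\sigma\big)\leq5q\sqrt\sigma.$$
Since $\ip{v_i}{v_j}=p_{i,j+1}-p_{ij}$ for $i<j<q$, it follows that $\sum_{i<j}|\ip{v_i}{v_j}|\leq10q\sqrt\sigma$ for each $j<q$.

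Let $G$ be the Gram matrix of $v_0,\dots,v_{q-1}$. Its trace is at least $q$, its rank is at most $q/2$, and
$$\|G\|_F^2\leq\sum_i(1+\sigma_i)^2+200q^3\sigma\leq q+201q^3\sigma.$$
The inequality $(\operatorname{tr}G)^2\leq\operatorname{rank}(G)\,\|G\|_F^2$ now gives $2q\leq q+201q^3\sigma$. Hence $\sigma\geq1/(201q^2)=1/(804r^2)$.\qed

\end{document}
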